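# A Direct Analysis of Maximum Likelihood Label Shift Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift changes the class proportions while leaving the distribution of the features within each class intact. Maximum Likelihood Label Shift estimation (MLLS) recovers the new proportions from a fixed probabilistic classifier and unlabeled target data. Garg, Wu, Balakrishnan, and Lipton bounded its error by a sampling term of order $m^{-1/2}$ plus a multiple of the classifier's calibration error. We give a short proof of their theorem from a scalar inequality for the logarithm, an orthogonality relation, and the variance of a sample mean. The argument yields (i) their bound, with explicit constants at every sample size; (ii) their consistency theorems, with the strong law of large numbers in place of empirical process theory; and (iii) for calibrated classifiers, a rate governed by the source confusion matrix, which closes a gap that they left open.

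## 1 Introduction

A classifier is often deployed on a population whose class proportions differ from those of its training data. Under *label shift*, this is the only difference between the two populations. Adapting the classifier then comes down to estimating the ratios $w^*_y=p_t(y)/p_s(y)$ of target to source class probabilities. MLLS [9] does this by treating the classifier's outputs as source posterior probabilities and maximizing the resulting likelihood on the target sample.

Garg et al. [3] explained when this works. They showed that calibration and an identifiability condition make MLLS consistent (their Theorems 1 and 2). Their main error bound (their Theorem 3) also covers miscalibrated classifiers. Its proof passes through the population maximizer $w_f$ of the misspecified likelihood. One perturbation argument compares the estimator with $w_f$, and a second compares $w_f$ with $w^*$.

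In this paper, we compare the estimator with $w^*$ directly. First, a pointwise bound on the logarithm shows that any weight vector at least as likely as $w^*$ satisfies a quadratic inequality. The coefficients of this inequality are sample means that do not depend on the estimator. Second, we control its linear term by pairing the class probabilities given the prediction with a vector orthogonal to the prediction, so that only the calibration error survives. The proof needs no multivariate Taylor expansion, optimality condition, or matrix concentration inequality.

Our contributions are (i) a self-contained proof of the main error bound, consisting of Lemma 1, Lemma 3, and the few lines following Theorem 3; (ii) proofs of both consistency theorems from the same inequality; and (iii) a rate for calibrated classifiers that remains informative when the target Hessian is singular. Theorems 1–3 are numbered as in [3].

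## 2 Problem Setup

Let $P_s$ and $P_t$ be source and target distributions on $\mathcal X\times\{1,\dots,k\}$ with the same law of $x$ given $y$. Write $\mathbb E_s$ and $\mathbb E_t$ for their expectations, and $\widehat{\mathbb E}$ for the average over iid target inputs $x_1,\dots,x_m$. Assume $p_s(y)>0$ for every $y$, and put
$$
B=\frac1{\min_y p_s(y)},\qquad \mathcal W=\Big\{w\in[0,\infty)^k:\ \sum\nolimits_y p_s(y)w_y=1\Big\}.
$$
The true weight vector $w^*$ lies in $\mathcal W$, possibly on its boundary.

Fix a measurable predictor $f$ from $\mathcal X$ to the probability simplex in $\mathbb R^k$. We usually write $f$ for $f(x)$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. For every $w\in\mathcal W$,
$$
\|f\|\le1,\qquad \|w\|\le\sum\nolimits_y w_y\le B,\qquad 0\le f^Tw\le B. \tag{1}
$$

**Definition 1 (Calibration).** Let $f_c(x)=P_s(y=\cdot\mid f(x))$. The *calibration error* of $f$ is $\mathcal E(f)=(\mathbb E_s\|f-f_c\|^2)^{1/2}$. We call $f$ *calibrated* if $f=f_c$ holds $P_s$-almost surely.

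**Definition 2 (Strict linear independence).** The laws $P_s(f(x)\in\cdot\mid y)$, for $y=1,\dots,k$, are *strictly linearly independent* if no nontrivial linear combination of them is the zero measure.

Let $\phi$ be a nonnegative or bounded function of $f(x)$. Label shift gives $\mathbb E_t[\phi]=\mathbb E_s[w^*_y\phi]$, and every $w\in\mathcal W$ has $\mathbb E_s[w_y]=1$. Conditioning on $f(x)$ in these two identities gives
$$
\mathbb E_t[\phi]=\mathbb E_s[(f_c^Tw^*)\,\phi],\qquad \mathbb E_s[f_c^T(w-w^*)]=0\quad(w\in\mathcal W). \tag{2}
$$

With $\log0=-\infty$, the population and sample objectives are
$$
\mathcal L(w)=\mathbb E_t[\log f^Tw],\qquad \mathcal L_m(w)=\widehat{\mathbb E}[\log f^Tw].
$$
Let $w_f$ and $\widehat w_f$ be any maximizers of $\mathcal L$ and $\mathcal L_m$, respectively, over $\mathcal W$. The MLLS estimator is $\widehat w_f$. Inequalities involving the sample hold almost surely unless a probability is stated.

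## 3 Prior Work

Saerens et al. [9] proposed MLLS as an EM algorithm. Tasche [10] proved its Fisher consistency given the true posterior. Alexandari et al. [1] found that, after calibration, it outperforms the confusion matrix estimator BBSE [6].

Theorems 1 and 2 and the bound (6) below are due to Garg et al. [3]. Their proof of (6) expands the sample objective around $w_f$ and the population objective around $w^*$. Each expansion is followed by a comparison of Hessians and an optimality condition. The proof then applies Hoeffding's inequality to the gradient, a matrix Chernoff bound to the sample Hessian, and a Lipschitz bound to the gradient as a function of the predictor. Their consistency proof is a separate argument through bracketing entropy and a Hellinger consistency theorem from [11].

The closest related analyses concern mixture weights. Dalalyan and Sebbar [2] combine strong concavity of the logarithm with an empirical process bound to estimate the weights of the best approximating mixture, the analogue of $w_f$. Patilea [8] treats misspecified convex models by empirical process methods. Lecestre [4] analyzes MLLS through the theory of $\rho$-estimators. The general bounds there need no lower bound on the likelihood, measure misspecification in Hellinger distance, and carry a logarithmic factor in the sample size.

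Several of our ingredients are borrowed. Starting from $\mathcal L_m(\widehat w_f)\ge\mathcal L_m(w^*)$ is the standard "basic inequality" method [11]. Strong concavity is central to both [2] and [3], and our quadratic term has the same form as the one in [2]. For calibrated $f$, Lemma 3 reduces to the classical gradient inequality for mixture likelihoods [5]. Our simplification is to bound the sampling and calibration errors together at the single point $w^*$, using only sample means and the orthogonality in Lemma 3.

## 4 A Unified Inequality for MLLS with Black Box Predictors

We first state the inequality behind all of our results and then apply it to calibrated predictors. The lemmas of this section are proved in Appendix A.

### 4.1 The Basic Inequality

Suppose that $f^Tw^*>0$ holds $P_t$-almost surely and that the score
$$
g=\frac{f}{f^Tw^*}
$$
is $P_t$-integrable. Define
$$
\begin{aligned}
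Q(d)&=\mathbb E_t[(f^Td)^2]-2B^2\,\mathbb E_t[g^Td],\\
\xi_m&=2B\,\big\|(\widehat{\mathbb E}-\mathbb E_t)[ff^T]\big\|_F+2B^2\,\big\|(\widehat{\mathbb E}-\mathbb E_t)[g]\big\|.
\end{aligned}\tag{3}
$$

**Lemma 1 (Basic inequality).** *Let $w\in\mathcal W$ and $d=w-w^*$. If $\mathcal L_m(w)\ge\mathcal L_m(w^*)$, then $Q(d)\le\xi_m\|d\|$. If $\mathcal L(w)\ge\mathcal L(w^*)$, then $Q(d)\le0$.*

The lemma follows by averaging a quadratic upper bound on the logarithm. All of the randomness is in $\xi_m$, which involves two sample means and does not depend on $w$. It remains to bound the deterministic function $Q$ from below.

### 4.2 MLLS with Calibrated Predictors

**Lemma 2.** *If $f$ is calibrated, then the assumptions of Section 4.1 hold. For $w\in\mathcal W$ and $d=w-w^*$,*
$$
Q(d)\ge d^TKd,\qquad\text{where}\quad K=\mathbb E_s[h\,ff^T],\quad h=f^Tw^*+2B\,\mathbf 1\{f^Tw^*=0\}.
$$
*Under strict linear independence, $K$ is positive definite.*

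The two terms of $h$ come from the two terms of $Q$. The quadratic term detects errors on the predictions that occur in the target, and the linear term detects errors on the remaining predictions. Both consistency theorems follow at once.

**Theorem 1 (Population consistency).** *If $f$ is calibrated and strict linear independence holds, then $\mathcal L$ attains its maximum over $\mathcal W$ only at $w^*$.*

Indeed, if $\mathcal L(w)\ge\mathcal L(w^*)$, then Lemmas 1 and 2 give $d^TKd\le0$, so $w=w^*$.

**Theorem 2 (Consistency).** *Under the same hypotheses, $\widehat w_f\to w^*$ almost surely as $m\to\infty$.*

Here the two lemmas give
$$
\lambda_{\min}(K)\,\|\widehat w_f-w^*\|\le\xi_m. \tag{4}
$$
Since $ff^T$ and $g$ are integrable, the strong law of large numbers gives $\xi_m\to0$ almost surely, which proves the theorem.

## 5 Finite-Sample Analysis of MLLS

We now allow $f$ to be miscalibrated. The proof of the main theorem does not use Section 4.2. The regularity assumption of [3] is the following.

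**Condition 1.** For some $\tau>0$, both $f^Tw^*\ge\tau$ and $f^Tw_f\ge\tau$ hold $P_t$-almost surely.

By (1), the first inequality implies $\tau\le B$ and $\|g\|\le1/\tau$, so Lemma 1 applies. As in [3], let
$$
\sigma_{f,w}=\lambda_{\min}\Big(\mathbb E_t\Big[\frac{ff^T}{(f^Tw)^2}\Big]\Big),\qquad \sigma_f=\lambda_{\min}\big(\mathbb E_t[ff^T]\big).
$$
The first matrix is the negative Hessian of $\mathcal L$ at $w$. A bound containing the inverse of a zero eigenvalue is read as vacuous.

**Lemma 3 (Miscalibration).** *Suppose that $f^Tw^*\ge\tau>0$ holds $P_t$-almost surely. For $w\in\mathcal W$ and $d=w-w^*$,*
$$
\mathbb E_t[g^Td]\le\frac{2B}{\tau}\,\mathcal E(f)\,\|d\|.
$$

The proof is in Appendix B. It writes the left side as $\mathbb E_s[f_c^Tz]$, where $z=(g^Td)w^*-d$. Wherever $g=f/f^Tw^*$, the vector $z$ is orthogonal to $f$, so $f_c$ can be replaced by $f_c-f$.

**Theorem 3 (Main error bound).** *Suppose that $f^Tw^*\ge\tau>0$ holds $P_t$-almost surely. For every $m\ge1$,*
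$$
\sigma_f\,\|\widehat w_f-w^*\|\le\xi_m+\frac{4B^3}{\tau}\,\mathcal E(f),\qquad \mathbb E[\xi_m]\le\frac{4B^2}{\tau\sqrt m}. \tag{5}
$$
*In particular, under Condition 1 and with $C=4B^3/\tau^3$,*
$$
\|\widehat w_f-w^*\|\le\sigma_{f,w_f}^{-1}\,\mathcal O_p(m^{-1/2})+C\,\sigma_{f,w^*}^{-1}\,\mathcal E(f). \tag{6}
$$
*The $\mathcal O_p$ term is $\xi_m/\tau^2$, so its constant depends only on $B$ and $\tau$.*

*Proof.* Put $d=\widehat w_f-w^*$. By Lemmas 1 and 3,
$$
\sigma_f\|d\|^2\le\mathbb E_t[(f^Td)^2]=Q(d)+2B^2\,\mathbb E_t[g^Td]\le\Big(\xi_m+\frac{4B^3}{\tau}\mathcal E(f)\Big)\|d\|.
$$
This gives the first part of (5).

The mean of $m$ iid vectors of norm at most $R$ has expected squared distance at most $R^2/m$ from its expectation, because the cross terms vanish. Since $\|ff^T\|_F\le1$, $\|g\|\le1/\tau$, and $\tau\le B$,
$$
\mathbb E[\xi_m]\le\frac{2B+2B^2/\tau}{\sqrt m}\le\frac{4B^2}{\tau\sqrt m}.
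$$
Markov's inequality now gives $\xi_m=\mathcal O_p(m^{-1/2})$.

Finally, under Condition 1 we have $ff^T\succeq\tau^2ff^T/(f^Tw)^2$ for $w\in\{w_f,w^*\}$. Taking expectations gives $\sigma_f\ge\tau^2\sigma_{f,w}$ at both points, a comparison also made in [3]. Dividing the first inequality of (5) by $\sigma_f$ yields (6). ∎

The rest of this section records three by-products. None is needed for Theorem 3.

**No lower bound on the recalibrated predictor.** The proof of Lemma 4 in [3] uses $f_c^Tw^*\ge\tau$ in addition to Condition 1 for $f$. Our proof never divides by $f_c^Tw^*$, so it also covers cases such as the following.

**Example 1.** Take two classes with laws $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, equal source probabilities, and $w^*=(2,0)$. Let $f^*$ be the source posterior and $f=\frac12f^*+(\frac14,\frac14)$. Then $f^Tw\ge\frac12$ for all $w\in\mathcal W$, so Condition 1 holds. However, $f_c=f^*$, and $f_c^Tw^*=2/(1+e^{-2x})$ has essential infimum zero under $P_t$.

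**Exponential tails.** McDiarmid's inequality [7] concerns a function of $m$ independent variables that changes by at most $c$ when any one variable is replaced. It states that, with probability at least $1-\delta$, the function exceeds its mean by at most $c\sqrt{m\log(1/\delta)/2}$. For $\xi_m$ we may take $c=8B^2/(\tau m)$. Thus, for every $m$, with probability at least $1-\delta$,
$$
\|\widehat w_f-w^*\|\le\frac{4B^2}{\tau\sigma_f}\left(\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m}+B\,\mathcal E(f)\right).
$$

**Source versus target invertibility.** For calibrated $f$, Garg et al. point out a gap between their results. Consistency needs only that the source soft confusion matrix $\mathbb E_s[ff^T]$ be invertible, whereas their rate needs $\mathbb E_t[ff^T]$ to be invertible. These requirements differ, for example, when the classifier is perfect and a class is absent from the target. Inequality (4) shows that the weaker one suffices for the rate as well.

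**Corollary 1.** *Suppose that $f$ is calibrated, that $f^Tw^*\ge\tau>0$ holds $P_t$-almost surely, and that $\lambda_s=\lambda_{\min}(\mathbb E_s[ff^T])>0$. Then*
$$
\|\widehat w_f-w^*\|\le\frac{\xi_m}{\tau\lambda_s}=\lambda_s^{-1}\,\mathcal O_p(m^{-1/2}).
$$

## 6 Conclusion

The consistency of MLLS and its finite-sample error bound follow from one quadratic inequality at the true weights. Sampling enters through two averages, and miscalibration enters through one inner product. The only property of the estimator that we used is $\mathcal L_m(\widehat w_f)\ge\mathcal L_m(w^*)$. The sample guarantees therefore also hold for a maximizer over any subset of $\mathcal W$ containing $w^*$, convex or not. We have not tried to optimize the dependence on $B$, $\tau$, or the eigenvalues.

## A Proofs from Section 4

**Proof of Lemma 1.** The second derivative of the logarithm is at most $-1/B^2$ on $(0,B]$. Hence, for $a\in(0,B]$ and $b\in[0,B]$,
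$$
\log b-\log a\le\frac{b-a}{a}-\frac{(b-a)^2}{2B^2}.
$$
By (1) we may take $a=f^Tw^*$ and $b=f^Tw$, which gives
$$
(f^Td)^2-2B^2g^Td\le2B^2\big(\log f^Tw^*-\log f^Tw\big). \tag{7}
$$
If $\mathcal L_m(w)\ge\mathcal L_m(w^*)$, the sample average of the left side is at most zero. Subtracting that average from $Q(d)$ and using $\|d\|\le2B$, we obtain
$$
Q(d)\le d^T(\mathbb E_t-\widehat{\mathbb E})[ff^T]\,d+2B^2\,d^T(\widehat{\mathbb E}-\mathbb E_t)[g]\le\xi_m\|d\|.
$$

For the population statement, apply $\mathbb E_t$ to (7). The value $\mathcal L(w^*)$ is finite because $-\log f^Tw^*\le1/f^Tw^*=\sum_yg_y$, which is integrable. ∎

**Proof of Lemma 2.** Let $A=\{f^Tw^*>0\}$. With $f_c=f$, the first identity in (2) gives $P_t(A^c)=0$ and, coordinate by coordinate, $\mathbb E_t[g]=\mathbb E_s[\mathbf 1_Af]$. Thus $g$ is integrable.

On $A^c$ we have $f^Td=f^Tw\in[0,B]$. The second identity in (2) therefore gives
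$$
-\mathbb E_t[g^Td]=\mathbb E_s[\mathbf 1_{A^c}f^Td]\ge B^{-1}\,\mathbb E_s[\mathbf 1_{A^c}(f^Td)^2].
$$
Also, $\mathbb E_t[(f^Td)^2]=\mathbb E_s[(f^Tw^*)(f^Td)^2]$ by (2). Substituting both relations into (3) yields $Q(d)\ge d^TKd$.

Now suppose $v^TKv=0$. Since $h>0$, we have $f^Tv=0$ $P_s$-almost surely. By calibration, every Borel set $D$ satisfies
$$
\sum\nolimits_y v_y\,p_s(y)\,P_s(f(x)\in D\mid y)=\mathbb E_s[\mathbf 1\{f\in D\}\,f^Tv]=0.
$$
Strict linear independence forces $v_yp_s(y)=0$ for all $y$, so $v=0$. ∎

## B Proofs from Section 5

**Proof of Lemma 3.** Let $A=\{f^Tw^*\ge\tau\}$, and set $g=0$ on the $P_t$-null set $A^c$. Define $z=(g^Td)w^*-d$. By (2) and (1),
$$
\mathbb E_t[g^Td]=\mathbb E_s[f_c^Tz],\qquad \|z\|\le\Big(\frac B\tau+1\Big)\|d\|\le\frac{2B}\tau\|d\|.
$$

On $A$, we have $f^Tz=(g^Td)f^Tw^*-f^Td=0$, so $f_c^Tz=(f_c-f)^Tz$.

On $A^c$, we have $f_c^Tw^*=0$ $P_s$-almost surely, because $\mathbb E_s[\mathbf 1_{A^c}f_c^Tw^*]=P_t(A^c)=0$. Hence $f_c^Tz=-f_c^Tw\le0$ there.

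In both cases $f_c^Tz\le\|f_c-f\|\,\|z\|$. Taking expectations and using $\mathbb E_s\|f_c-f\|\le\mathcal E(f)$ completes the proof. ∎

**Proof of Corollary 1.** By (2),
$$
\mathbb E_s\big[(f^Tw^*)\,\mathbf 1\{f^Tw^*<\tau\}\big]=P_t(f^Tw^*<\tau)=0.
$$
So, $P_s$-almost surely, either $f^Tw^*=0$ or $f^Tw^*\ge\tau$. Since $2B\ge\tau$, we have $h\ge\tau$ in both cases, and hence $\lambda_{\min}(K)\ge\tau\lambda_s$. The claim follows from (4), whose derivation used only calibration, and the bound on $\mathbb E[\xi_m]$ in (5). ∎
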